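\documentclass[12pt,reqno]{amsart}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumerate,hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}{Example}

\newcommand{\R}{\mathbb R}
\newcommand{\HH}{\mathbb H}
\newcommand{\CL}{\mathcal S_\nu^\phi}
\newcommand{\dW}{d_{W^2}}
\newcommand{\sgn}{\operatorname{sgn}}
\newcommand{\one}{\mathbf 1}
\newcommand{\eps}{\varepsilon}

\begin{document}

\title[Transport transforms under blur]{The Convexity Property of Transport Transforms under Blur and Superposition}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The signed cumulative distribution transform maps the time warps of a template onto a convex set. This fails if the warped signal is blurred, as when echoes of a pulse overlap. We determine what remains. Suppose that the blur is a P\'olya frequency function and that the template has a dominant lobe, as do positive measures, signals with one sign change, and the Ricker wavelet. Then any two signals of the class are joined, inside the class, by a path along which every value of the cumulative distribution moves monotonically. The condition on the blur is necessary among analytic pulses. The condition on the template is necessary among nonatomic templates with finitely many sign changes.

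It follows that the transform-space misfit for a positive pulse train with known amplitudes has no spurious local minima, however many pulses overlap. For strictly totally positive pulses and arbitrary signed data, every local best uniform fit of the cumulative distribution is global. For Gaussian mixtures and arbitrary data, every local minimum of the Wasserstein misfit is within a constant factor of the optimum, and a simple iteration attains this bound from every starting point.
\end{abstract}

\maketitle

\section{Introduction}

A signal transform is useful when it turns a family of hard problems into easy ones. The Cumulative Distribution Transform (CDT) \cite{Park} does this for signals that vary by displacement. It represents a probability measure $\nu$ by $F_\nu^\dagger\circ F_{\mu_0}$, where $\mu_0$ is a nonatomic reference, $F_\nu(x)=\nu((-\infty,x])$ is the \emph{cumulation} of $\nu$, and $F^\dagger(y)=\inf\{x:F(x)>y\}$. Aldroubi, D\'iaz Mart\'in, Medri, Rohde and Thareja \cite{SCDT} extended it to signed measures. Their signed transform (SCDT) records the masses of the two Jordan parts and the CDTs of their normalizations. The Hilbert distance $D_S$ between SCDTs agrees on probability measures with the quadratic Wasserstein distance $\dW$.

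The central fact about these transforms is the \emph{convexity property}. An increasing warp $h$ acts in transform space by composition with $h$, so the warped copies $h_\#\nu$ of a template form a convex set there \cite{ALR,SCDT}. Estimating a warp then becomes a convex problem \cite{Rub}.

An instrument, however, records the warped signal only after convolving it with an impulse response $\phi$. The observation is
\begin{equation}\label{model}
\sigma_h=\phi*h_\#\nu .
\end{equation}
If $\nu$ consists of $k$ spikes, then $\sigma_h$ is a pulse train $\sum_i w_i\phi(x-\theta_i)$. This is the basic model of multipath delay estimation, of spike deconvolution, and of location mixtures. The warp now moves the pulses without stretching them, and convexity is lost already for two pulses.

\begin{example}
Let $Q_a$ be the quantile function of $\frac12N(-a,1)+\frac12N(a,1)$. Convexity would give, for each $a>0$, some $b\ge0$ with $Q_b=\frac12(Q_0+Q_a)$. Since $Q_a(y)-Q_0(y)\to a$ as $y\to1$, we would have $b=a/2$. Comparing slopes at $y=\frac12$ then gives $e^{a^2/8}=\frac12(1+e^{a^2/2})$, which is false.
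\end{example}

The question is whether the main benefit of convexity, the absence of false local minima, is lost as well. We show that a coordinatewise form of convexity survives, that it is enough for this purpose, and that total positivity governs when it holds.

\subsection{Related work}
Convexity of the Wasserstein misfit under translations and dilations underlies its use in seismic inversion \cite{EY}. Engquist, Ren and Yang \cite{ERY} proved convexity for locating a single point source under an arbitrary blur. Li, Rubaiyat and Rohde \cite{LRR} studied geodesics in SCDT space for unblurred classes. For several pulses, local basins of convexity of the least squares misfit are described in \cite{KFL}. Chebyshev systems give recovery of positive spikes without separation, by convex optimization over all positive measures \cite{SRR}.

For Gaussian mixtures, Kolouri, Rohde and Hoffmann \cite{KRH} observed numerically that transport misfits behave better than the likelihood, and noted that they had no theoretical guarantee. The likelihood has arbitrarily bad local maxima for three equally weighted components on the line \cite{Jin}. Mena \cite{Mena} studies an entropic transport loss that avoids certain of these configurations. Population EM was recently shown to converge globally on the line when the weights are free and the data are exactly a mixture \cite{EM}. Our results concern prescribed weights, and two of them allow arbitrary data.

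Monotone path-connectedness, its derivation from Menger's betweenness theorem \cite{Menger}, and its use in uniform approximation come from geometric approximation theory \cite{AT}. Sums of totally positive kernels with \emph{free} coefficients are classical in that subject \cite{Braess}. For \emph{fixed} positive weights, the closest result we know is the connectedness of level sets of weighted power sums, due to Arnold, Givental and Kostov (see \cite{Kostov}). It corresponds formally to an infinitely wide pulse. The theory of total positivity that we use is due to Schoenberg and Karlin \cite{Sch,Karlin}.

\subsection{Contributions}
Theorems \ref{positive} and \ref{signed} prove the coordinatewise convexity property for the model \eqref{model}, with converses for both the pulse and the template. Corollary \ref{exact} and Theorems \ref{uniform} and \ref{gauss} give global guarantees for estimation. None of them requires the pulses to be separated or the starting point to be near the solution.

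\subsection{Outline}
Section \ref{S2} states the structural results and Section \ref{S3} their applications. Section \ref{S4} discusses their scope. The proofs are in Section \ref{S5}, with auxiliary facts in the Appendix.

\section{Generative Models with Blur}\label{S2}

A \emph{pulse} is a probability density $\phi$ on $\R$; we write $\Phi$ for its cumulation. A \emph{template} is a finite signed Borel measure $\nu$ on $\R$. Let $\HH$ be the set of nondecreasing maps $h:\R\to\R$ that belong to $L^2(|\nu|)$. These play the role of the inverse warps of \cite{SCDT}, except that jumps and flat pieces are allowed. The blurred class of $\nu$ is
\[
\CL=\{\sigma_h:h\in\HH\},\qquad F_{\sigma_h}(x)=\int\Phi(x-h(s))\,d\nu(s).
\]
We give it the Kantorovich--Rubinstein distance $d_1(\sigma,\tau)=\|F_\sigma-F_\tau\|_{L^1(\R)}$. Note that $d_1(\sigma_h,\sigma_g)\le\|h-g\|_{L^1(|\nu|)}$.

If $\nu$ consists of atoms of weights $w_1,\dots,w_k$, listed from left to right, the class is parametrized by $\Theta=\{\theta\in\R^k:\theta_1\le\dots\le\theta_k\}$. We then write
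\[
\mu_\theta=\sum_iw_i\delta_{\theta_i},\qquad \sigma_\theta=\phi*\mu_\theta,\qquad G_\theta=F_{\sigma_\theta}=\phi*F_{\mu_\theta}.
\]

Along a line segment every coordinate moves monotonically and at constant speed. We keep only the first requirement.

\begin{definition}
A $d_1$-continuous path $(\sigma_t)_{0\le t\le1}$ is \emph{monotone} if $t\mapsto F_{\sigma_t}(x)$ is monotone for every $x\in\R$. The direction may depend on $x$. A class is \emph{monotone path-connected} if any two of its members are joined by a monotone path in the class.
\end{definition}

\begin{definition}
A pulse $\phi$ is a \emph{P\'olya frequency (PF) function} if
\[
\det[\phi(x_l-s_i)]_{l,i=1}^k\ge0\quad\text{for all }k,\ \ x_1<\dots<x_k,\ \ s_1<\dots<s_k .
\]
It is a \emph{strict} PF function if it is continuous and all these determinants are positive.
\end{definition}

The Gaussian, logistic and hyperbolic secant densities are strict PF functions. The one-sided exponential and Laplace densities are PF functions, and so is any convolution of PF functions \cite{Sch,Karlin}. In particular, the response of any cascade of first-order low-pass filters is one.

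\subsection{Positive templates}
All members of a class have the same mass, so we may normalize a positive template to be a probability measure. The SCDT of $\sigma\in\CL$ is then $(F_\sigma^\dagger\circ F_{\mu_0},1,0,0)$.

\begin{theorem}\label{positive}
\begin{enumerate}[(i)]
\item If $\phi$ is a PF function, then $\CL$ is monotone path-connected for every probability measure $\nu$. Along a monotone path, every value of the SCDT is a monotone function of $t$.
\item Conversely, let $\phi$ be a real-analytic pulse. If $\CL$ is monotone path-connected for every finitely supported probability measure $\nu$, then $\phi$ is a PF function.
\end{enumerate}
\end{theorem}

A PF function has an exponential moment and its Fourier transform has no real zeros \cite{Sch}. So the property fails for the Lorentzian and for every bandlimited pulse. For a positive template without atoms, $\CL$ is already convex in the signal domain. The substance of part (i) is in templates with atoms.

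\subsection{Signed templates}
Blur makes the two Jordan parts cancel, so they can no longer be treated separately. In fact the distance $D_S$ becomes unsuitable.

\begin{example}\label{jordan}
Let $\phi$ be the standard Gaussian and $w=(2,-1)$. For $\theta_1<\theta_2$, the negative part of $\sigma_\theta$ is carried by the half-line
\[
x>\frac{\theta_1+\theta_2}2+\frac{\log2}{\theta_2-\theta_1}.
\]
Fix a target $\eta$ with $\eta_1<\eta_2$. Then $D_S(\sigma_\theta,\sigma_\eta)\to\infty$ as $\theta$ approaches a point of the diagonal $\theta_1=\theta_2$ from the interior of $\Theta$. On the diagonal the misfit is finite. The best point of the diagonal is therefore a spurious local minimizer on $\Theta$.
\end{example}

For signed templates we therefore work with the cumulation itself.

\begin{definition}
A template $\nu$ has a \emph{dominant lobe} if there is an interval $I$ such that $\nu$ has one sign on $I$, has the opposite sign on $\R\setminus I$, and $|\nu|(I)\ge|\nu|(\R\setminus I)$.
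\end{definition}

Positive measures and measures with one sign change have a dominant lobe. So does every signal of mean zero with two sign changes, such as the Ricker wavelet $(1-x^2)e^{-x^2/2}$. For these last signals the mass inequality is an equality.

\begin{theorem}\label{signed}
\begin{enumerate}[(i)]
\item Let $\phi$ be a PF function and let $\nu$ have a dominant lobe. Any $h_0,h_1\in\HH$ are joined by a path $(h_t)$ in $\HH$ such that $(\sigma_{h_t})$ is monotone and
\begin{equation}\label{geo}
\|h_t-h_s\|_{L^1(|\nu|)}=|t-s|\,\|h_1-h_0\|_{L^1(|\nu|)},\qquad s,t\in[0,1].
\end{equation}
\item Let $\phi$ be a strict PF function, and let $\nu$ be nonatomic with finitely many sign changes. Then $\CL$ is monotone path-connected if and only if $\nu$ has a dominant lobe.
\end{enumerate}
\end{theorem}

Equation \eqref{geo} says that each point of the template makes the same trip as under linear interpolation of the warps. Only the schedule changes.

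\section{Properties and Applications}\label{S3}

\subsection{Metric properties and exact data}

\begin{corollary}\label{exact}
Let $\phi$ be a PF function, let $\nu$ have a dominant lobe, and let $\sigma_*\in\CL$.
\begin{enumerate}[(i)]
\item $(\CL,d_1)$ is a geodesic metric space.
\item For $1\le p<\infty$, the only local minimizer of $\sigma\mapsto\|F_\sigma-F_{\sigma_*}\|_{L^p}$ on $(\CL,d_1)$ is $\sigma_*$.
\item If $\nu$ is a probability measure, the only local minimizer of $\sigma\mapsto D_S(\sigma,\sigma_*)$ on $(\CL,D_S)$ is $\sigma_*$.
\end{enumerate}
\end{corollary}

\subsection{Arbitrary signed data}
Measured data do not lie in the class, and noise makes them signed. In the uniform norm this creates no local minima at all.

\begin{theorem}\label{uniform}
Let $\phi$ be a strict PF function and let $\nu$ be a finitely supported template with a dominant lobe. Let $X\subset\R$ be nonempty and let $Y:X\to\R$ be any bounded function. Then every local minimizer on $\Theta$ of
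\[
\theta\longmapsto\sup_{x\in X}|G_\theta(x)-Y(x)|
\]
is a global minimizer.
\end{theorem}

For instance, $Y$ may be the cumulation of any finite signed measure, or finitely many noisy samples of it. Taking for $Y$ an empirical distribution function gives the minimum Kolmogorov distance estimator.

\subsection{Least squares in transform space}
Let $\phi=\gamma$ be the standard Gaussian density, and fix weights $w_i>0$ with sum one. When the weights are equal, the ordering in $\Theta$ is no restriction. Given a probability measure $\rho$ with finite second moment, put
\[
T_\theta=F_\rho^\dagger\circ G_\theta,\qquad m_\theta(s)=\int T_\theta(x)\gamma(x-s)\,dx .
\]
Thus $T_\theta$ is the CDT of the data with the current fit as reference. Starting from any $\theta^1\in\Theta$, consider the iteration
\begin{equation}\label{iter}
\theta_i^{n+1}=m_{\theta^n}(\theta^n_i)+\frac in,\qquad i=1,\dots,k .
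\end{equation}
As in \cite{KRH}, it alternates between computing a transport map and updating the components. The term $i/n$ separates pulses that coincide.

\begin{theorem}\label{gauss}
There is a constant $C$, depending only on the weights, with the following properties. Let $\rho$ be any probability measure with finite second moment, and let $\mathrm{OPT}=\inf_{\eta\in\Theta}\dW(\sigma_\eta,\rho)$.
\begin{enumerate}[(i)]
\item Every local minimizer of $\theta\mapsto\dW(\sigma_\theta,\rho)$ on $\Theta$ satisfies $\dW(\sigma_\theta,\rho)\le C\cdot\mathrm{OPT}$.
\item For every starting point, the iterates \eqref{iter} satisfy $\lim_n\dW(\sigma_{\theta^n},\rho)\le C\cdot\mathrm{OPT}$. If $\rho=\sigma_\eta$ with $\eta\in\Theta$, then $\theta^n\to\eta$.
\end{enumerate}
\end{theorem}

By scaling, the same $C$ works for Gaussians of any common width. The measure $\rho$ may be an empirical measure, so the theorem applies at every sample size and to misspecified models.

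\section{Summary and Conclusions}\label{S4}

Blur destroys the convexity of warp classes in SCDT space. For PF pulses and templates with a dominant lobe, it leaves monotone paths in place of line segments. These suffice to exclude spurious local minima for any number of overlapping pulses. For positive templates this holds in the transform metric. For signed templates, Example \ref{jordan} shows that it need not, and the results hold for cumulations.

The amplitudes of the template and their order are assumed known, as in the generative model of \cite{SCDT}. Our converses do not cover non-analytic pulses, or signed templates with atoms or with infinitely many sign changes. The constant in Theorem \ref{gauss} comes from a compactness argument and is not explicit, and we prove no rate for the iteration.

\section{Proofs of Results}\label{S5}

A \emph{word} is a nonempty alternating sequence of signs $\omega=(\omega_0,\dots,\omega_m)$. A real function $f$ on a subset of $\R$ \emph{displays} $\omega$ if there are $x_0<\dots<x_m$ with $\omega_jf(x_j)>0$ for all $j$. It \emph{weakly displays} $\omega$ if this holds with $\ge$ in place of $>$. The same terms apply to finite sequences. We use total positivity through Lemma \ref{VD}: for a strict PF function $\phi$ and a nonzero $D$, every word weakly displayed by $\phi*D$ is displayed by $D$.

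\subsection{Proofs for Section \ref{S2}}
We begin with finitely many real weights $w_i$, some of which may vanish, and put $c_i=w_1+\dots+w_i$, $c_0=0$. The weights have a dominant lobe if, after replacing $w$ by $-w$ if necessary, there are $0\le p\le q\le k$ with
\begin{equation}\label{shape}
c_0\le\dots\le c_p,\qquad c_p\ge\dots\ge c_q,\qquad c_q\le\dots\le c_k\le c_0 .
\end{equation}
This is assumed in the next three lemmas.

Fix $\theta,\eta\in\Theta$, and let $d=\eta-\theta$ and $D=F_{\mu_\eta}-F_{\mu_\theta}$. If $d_i\ne0$, then moving the $i$th spike toward $\eta_i$ pushes along the spikes in
\[
C(i)=\begin{cases}\{i'\le i:\theta_{i'}=\theta_i\},&d_i<0,\\ \{i'\ge i:\theta_{i'}=\theta_i\},&d_i>0.\end{cases}
\]
Since $\eta$ is ordered, $d_{i'}$ has the sign of $d_i$ for all $i'\in C(i)$. On the short interval swept by this move, the cumulation changes by
\[
\kappa_i=-\sgn(d_i)\sum_{i'\in C(i)}w_{i'} .
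\]
We set $\kappa_i=0$ if $d_i=0$. The first lemma says that these moves can imitate any oscillation of $D$.

\begin{lemma}\label{words}
Every word displayed by $D$ is displayed by $(\kappa_i)$. If $D=0$ and $\theta\ne\eta$, then $\kappa_i=0$ for some $i$ with $d_i\neq0$.
\end{lemma}

\begin{proof}
The hypothesis and the conclusions are invariant under $w\mapsto-w$ and under reflection of the line. We assume \eqref{shape}.

Let $D$ display $\omega$ at $x_0<\dots<x_m$. We may take these points different from all $\theta_i$ and $\eta_i$. Put $a_j=\#\{i:\theta_i\le x_j\}$ and $b_j=\#\{i:\eta_i\le x_j\}$. Both are nondecreasing in $j$, and $D(x_j)=c_{b_j}-c_{a_j}$, so $a_j\ne b_j$. Let
\[
N_j=\{i:\min(a_j,b_j)<i\le\max(a_j,b_j)\}.
\]
If $j<j'$ and $b_j-a_j$, $b_{j'}-a_{j'}$ have opposite signs, then $N_j$ lies entirely to the left of $N_{j'}$. It therefore suffices to consider one maximal run of indices $j$ on which $b_j-a_j$ has constant sign, and to display the corresponding part of $\omega$ within the union of its sets $N_j$. By reflection, assume $a_j<b_j$ on this run.

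Call a pair of indices $a<b$ \emph{falling} if $c_b<c_a$ and \emph{rising} if $c_b>c_a$. By \eqref{shape}, a pair is not rising if $a\le p$ and $b\ge q$, nor if $a\ge p$ and $b\le q$. So a rising pair is either \emph{early} ($a<p$, $b<q$) or \emph{late} ($a>p$, $b>q$). For two pairs with $a\le a'$ and $b\le b'$, the following cases are impossible.
\begin{enumerate}[(a)]
\item $(a,b)$ is falling and $(a',b')$ is early. Indeed, then $b>p$, so $c_b\ge c_{b'}>c_{a'}\ge c_a$.
\item $(a,b)$ is late and $(a',b')$ is falling. Indeed, then $a'<q$, so $c_{a'}\le c_a<c_b\le c_{b'}$.
\end{enumerate}
The pairs $(a_j,b_j)$ of the run are alternately rising and falling. By (a) and (b), their types form a consecutive part of the list (early, falling, late).

Let $\pi(i)=\#\{i':\theta_{i'}<\theta_i\}$. For $i\in N_j$ we have $\eta_i\le x_j<\theta_i$. Hence $d_i<0$, $a_j\le\pi(i)<i$, and $\kappa_i=c_i-c_{\pi(i)}$. Iterating $\pi$ from $b_j$ leads to $a_j$, so $D(x_j)$ is a telescoping sum of numbers $\kappa_i$ with $i\in N_j$. Choose $i_j\in N_j$ with $\sgn\kappa_{i_j}=\omega_j$. The pair $(\pi(i_j),i_j)$ has the same type as $(a_j,b_j)$: in the early case $i_j\le b_j<q$, and in the late case $\pi(i_j)\ge a_j>p$. Since $\pi$ is nondecreasing, (a) and (b) show that $i_j$ is strictly increasing along the run. This proves the first claim.

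For the second, assume by reflection that some $d_i<0$, and take the largest such $i$. For $x$ slightly to the left of $\theta_i$, exactly $i$ coordinates of $\eta$ and $\pi(i)$ coordinates of $\theta$ are at most $x$. Thus $\kappa_i=D(x)=0$.
\end{proof}

\begin{lemma}\label{steer}
Let $\phi$ be a strict PF function, let $D\neq0$, and put $R=G_\eta-G_\theta$. The zero set $Z$ of $R$ is finite. For every $\eps>0$ there are points $\theta'\in\Theta\setminus\{\theta\}$, arbitrarily close to $\theta$ and coordinatewise between $\theta$ and $\eta$, such that $P=G_{\theta'}-G_\theta$ satisfies
\[
P=0\ \text{ on }Z,\qquad P(x)R(x)>0\ \text{ whenever }\operatorname{dist}(x,Z)>\eps .
\]
\end{lemma}

\begin{proof}
The step function $D$ displays only finitely many words. Since $R=\phi*D$, Lemma \ref{VD} shows that $Z$ is finite. We may assume that $\eps$ is smaller than the distance between any two zeros.

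Let $x_1<\dots<x_m$ consist of the points of $Z$, together with $z+\eps$ for each $z\in Z$ at which $R$ does not change sign. Put $x_0=-\infty$ and $x_{m+1}=\infty$. Let $\omega_j$ be the sign of $R$ on $(x_j,x_{j+1})$, reversed on the added intervals $(z,z+\eps)$. Then $\omega$ is a word. It is weakly displayed by $R$, if we use the point $z$ for the interval $(z,z+\eps)$. By Lemmas \ref{VD} and \ref{words}, there are $i_0<\dots<i_m$ with $\sgn\kappa_{i_j}=\omega_j$.

For small $\delta>0$ and $t$ in the simplex $\Sigma=\{t\in[0,\infty)^{m+1}:\sum t_j=\delta\}$, put
\[
\theta(t)=\theta+\sum_{j=0}^m t_j\sgn(d_{i_j})\one_{C(i_j)} .
\]
This point lies in $\Theta\setminus\{\theta\}$, between $\theta$ and $\eta$. Moreover,
\begin{equation}\label{sweep}
F_{\mu_{\theta(t)}}-F_{\mu_\theta}=\sum_{j=0}^m\kappa_{i_j}\one_{[\alpha_j(t),\,\alpha_j(t)+t_j)},\qquad \alpha_j(t)+t_j\le\alpha_{j+1}(t).
\end{equation}
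Here $\alpha_j=\theta_{i_j}-\sum_{j'\ge j}t_{j'}$ for a move to the left and $\alpha_j=\theta_{i_j}+\sum_{j'<j}t_{j'}$ for a move to the right. These two sums run over the moves that start at the same point and go in the same direction as move $j$.

We choose $t$ so that $P$ vanishes at $x_1,\dots,x_m$. There is nothing to do if $m=0$. Otherwise, for $\lambda>0$ consider the $m\times(m+1)$ matrix
\[
A^\lambda_{lj}(t)=|\kappa_{i_j}|\int_0^1\phi\big(x_l-\alpha_j(t)-rt_j-j\lambda\big)\,dr .
\]
Its columns average over disjoint ordered intervals. So the minor $M_j(t)$ obtained by deleting column $j$ is positive, and it is continuous on $\Sigma$. Also $\sum_j(-1)^jM_j(t)A^\lambda_{lj}(t)=0$ for every $l$. By Brouwer's theorem, the map $t\mapsto\delta M(t)/\sum_jM_j(t)$ has a fixed point in $\Sigma$, at which
\[
\sum_j\omega_jt_jA^\lambda_{lj}(t)=0,\qquad l=1,\dots,m.
\]
Letting $\lambda\to0$ along a subsequence gives a solution $t\in\Sigma$ with $\lambda=0$. For $\theta'=\theta(t)$, these equations say that $P(x_l)=0$.

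The function \eqref{sweep} is nonzero and does not display $-\omega$. By Lemma \ref{VD}, $P$ does not weakly display $-\omega$. If we had $\omega_jP(x)\le0$ for some $x\in(x_j,x_{j+1})$, it would do so at the points $x_1,\dots,x_j,x,x_{j+1},\dots,x_m$. Hence $\omega_jP>0$ on $(x_j,x_{j+1})$ for every $j$. Since $\delta$ is arbitrarily small, the lemma follows.
\end{proof}

\begin{lemma}\label{finite}
Let $\phi$ be a strict PF function and let $X\subset\R$ be finite. Any two points of $\Theta$ are joined by a continuous path $\theta(t)$ in $\Theta$ along which all $\theta_i(t)$ and all $G_{\theta(t)}(x)$, $x\in X$, are monotone.
\end{lemma}

\begin{proof}
Give $\Theta$ the metric
\[
\varrho(\theta,\eta)=\sum_i|\theta_i-\eta_i|+\sum_{x\in X}|G_\theta(x)-G_\eta(x)|,
\]
which induces its usual topology. We claim that for $\theta\ne\eta$ there is a third point $\theta'$ with $\varrho(\theta,\theta')+\varrho(\theta',\eta)=\varrho(\theta,\eta)$.

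If $D\ne0$, apply Lemma \ref{steer} with $\eps<\operatorname{dist}(X\setminus Z,Z)$, and take $\theta'$ so close to $\theta$ that $\theta'\neq\eta$ and $|P|\le|R|$ on $X$. If $D=0$, take the index $i$ from Lemma \ref{words} and put $\theta'=\theta+\delta\sgn(d_i)\one_{C(i)}$ with $\delta$ small. Then $\mu_{\theta'}=\mu_\theta$. This proves the claim.

Menger's theorem \cite{Menger} states that a compact metric space is geodesic if any two distinct points have a third point between them in this sense. Apply it to the intersection of $\Theta$ with a large closed cube. Along a geodesic for an $\ell^1$ metric, every coordinate is monotone.
\end{proof}

\begin{proof}[Proof of Theorem \ref{signed}(i)]
Let $h_0^n,h_1^n$ be obtained from $h_0,h_1$ by rounding down to multiples of $1/n$ and truncating at $\pm n$. Partition $\R$ into intervals $E_1<\dots<E_k$ on which both are constant, in such a way that the dominant lobe $I$ is a union of these intervals. The weights $w_i=\nu(E_i)$ then have a dominant lobe. Let $\phi_n$ be the convolution of $\phi$ with the centered Gaussian of variance $1/n$. It is a strict PF function by Lemma \ref{smooth}, and its cumulation $\Phi_n$ converges uniformly to $\Phi$.

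Apply Lemma \ref{finite} to $\phi_n$, with $X$ the first $n$ terms of an enumeration of $\mathbb Q$. This gives a path $h^n_t=\sum_i\theta_i(t)\one_{E_i}$ from $h_0^n$ to $h_1^n$. Each $\theta_i(t)$ is monotone, so we can reparametrize this path in $L^1(|\nu|)$ to satisfy \eqref{geo}.

All $h_t^n$ are nondecreasing and bounded in absolute value by $|h_0|+|h_1|+1$. The set of such functions is contained in $\HH$. It is compact in $L^1(|\nu|)$, by Helly's selection theorem and dominated convergence. By the Arzel\`a--Ascoli theorem, a subsequence of the paths converges to a path $(h_t)$ from $h_0$ to $h_1$ satisfying \eqref{geo}. Since $\Phi$ is bounded and uniformly continuous,
\[
\int\Phi_n(x-h^n_t)\,d\nu\longrightarrow F_{\sigma_{h_t}}(x)\qquad\text{for all }x,t.
\]
A pointwise limit of monotone functions is monotone. So $t\mapsto F_{\sigma_{h_t}}(x)$ is monotone for rational $x$, and by continuity for all $x$.
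\end{proof}

\begin{proof}[Proof of Theorem \ref{positive}]
(i) The first assertion is a case of Theorem \ref{signed}(i). Along a monotone path, for $s<t<u$,
\[
\min(F_{\sigma_s},F_{\sigma_u})\le F_{\sigma_t}\le\max(F_{\sigma_s},F_{\sigma_u}).
\]
On nondecreasing functions, $\dagger$ reverses inequalities and exchanges $\min$ with $\max$. So $F^\dagger_{\sigma_t}(y)$ lies between $F^\dagger_{\sigma_s}(y)$ and $F^\dagger_{\sigma_u}(y)$ for every $y$, as required.

(ii) Fix $x_1<\dots<x_k$, and let $J(s)=\det[\phi(x_l-s_i)]$ on the interior $\Theta^\circ$. Distinct translates of $\phi$ are linearly independent, so the analytic function $J$ is not identically zero.

We first show that, for any positive weights,
\begin{equation}\label{inj}
\theta\in\Theta^\circ,\quad J(\theta)\ne0,\quad G_\eta(x_l)=G_\theta(x_l)\text{ for all }l\quad\Longrightarrow\quad\eta=\theta .
\end{equation}
The map $\xi\mapsto\sigma_\xi$ is injective on $\Theta$, because the Fourier transform of $\phi$ is nonzero near the origin and that of $\mu_\xi$ is entire. By tightness, it is a homeomorphism onto its image. A monotone path from $\sigma_\theta$ to $\sigma_\eta$ thus gives a path in $\Theta$ along which all the values $G_\xi(x_l)$ are constant. By the inverse function theorem, this path cannot leave $\theta$. This proves \eqref{inj}.

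Next suppose that $J$ takes both signs on a segment in $\Theta^\circ$ parallel to a coordinate axis. Around a sign change we can find a subsegment on which $J$ has integral zero and at whose endpoints $J\ne0$. Thicken it slightly in the other coordinates, and adjust one endpoint by the intermediate value theorem. We obtain a box $I_1\times\dots\times I_k\subset\Theta^\circ$ with $J\neq0$ at every corner and
\[
0=\int_{I_1\times\dots\times I_k}J=\det\Big[\int_{I_i}\phi(x_l-s)\,ds\Big].
\]
Let $b\ne0$ be a null vector of this matrix. If $b_i\ne0$, put $w_i=|b_i|$ and let $\theta_i,\eta_i$ be the endpoints of $I_i$, ordered so that $\sgn(\eta_i-\theta_i)=\sgn b_i$. If $b_i=0$, put $w_i=1$ and let $\theta_i=\eta_i$ be an endpoint. Then
\[
G_\theta(x_l)-G_\eta(x_l)=\sum_ib_i\int_{I_i}\phi(x_l-s)\,ds=0 .
\]
After normalizing the weights, this contradicts \eqref{inj}.

Now take any open box in $\Theta^\circ$. The zero set of $J$ is null. So for almost every pair $s,s'$ in the box, $J$ is nonzero at all points obtained by mixing their coordinates. Changing one coordinate at a time gives $J(s)J(s')>0$. Thus $J$ has one sign on every box, and hence on the connected set $\Theta^\circ$. By continuity this sign is locally constant in $(x_1,\dots,x_k)$, hence constant.

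To identify the sign, choose $a$ with $\phi(a)>0$, and take $x_l=a+lL$ and $s_i=iL$. The sum of the off-diagonal entries is an integrable function of $L>0$. It is therefore arbitrarily small for suitable $L$, and then $J(s)>0$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{signed}(ii)]
Suppose that $\nu$ has no dominant lobe. Let $\ell_1,\dots,\ell_N>0$ be the masses of its successive lobes, whose signs alternate. Then $N\ge3$, and $\ell_{j+1}<\ell_j+\ell_{j+2}$ for some $j$. For $N=3$ this is the assumption. For $N\ge4$, let lobe $j+1$ be the lighter of lobes $2$ and $3$. Replacing $\nu$ by $-\nu$ if necessary, assume that lobe $j$ is positive.

Put $\tau_i=\ell_1+\dots+\ell_i$ and $\tau_0=0$. Let $F$ be the continuous function on $[0,\tau_N]$ with $F(0)=0$ whose slope on $(\tau_{i-1},\tau_i)$ is the sign of lobe $i$. For $h\in\HH$ we have $F_{h_\#\nu}=F\circ g$, where $g(x)=|\nu|(\{h\le x\})$ is nondecreasing. Since $\nu$ has no atoms, every right-continuous step function $g$ increasing from $0$ to $\tau_N$ arises in this way.

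Write $e_i=F(\tau_i)$. By the choice of $j$, there are $\alpha\in(\tau_{j-1},\tau_j)$ and $\beta\in(\tau_{j+1},\tau_{j+2})$ with
\[
\max(e_{j-1},e_{j+1})<F(\alpha)<F(\beta)<\min(e_j,e_{j+2}).
\]
Let $\eps>0$ be small. Define $g^0,g^1$ on $N+5$ consecutive intervals of length $L$ by the values
\[
\begin{array}{c|c|cccc|cc|c}
g^0&\tau_0,\dots,\tau_{j-1}&\alpha&\alpha&\alpha&\alpha&\tau_j&\tau_{j+1}&\tau_{j+2},\dots,\tau_N\\
g^1&\tau_0+\eps,\dots,\tau_{j-1}+\eps&\tau_{j-1}+\eps&\tau_j&\tau_{j+1}&\beta&\beta&\beta&\tau_{j+2}-\eps,\dots,\tau_N-\eps
\end{array}
\]
and set both equal to $0$ on the left and to $\tau_N$ on the right. Let $\sigma^0,\sigma^1\in\CL$ be the corresponding signals. The difference $F\circ g^1-F\circ g^0$ alternates strictly in sign on the $N+5$ intervals. For large $L$, its convolution with $\phi$ alternates at their midpoints. So $F_{\sigma^1}-F_{\sigma^0}$ has at least $N+4$ zeros.

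Suppose that a monotone path joins $\sigma^0$ to $\sigma^1$. It contains signals $\sigma_n\ne\sigma^0$ converging to $\sigma^0$, and $F_{\sigma_n}-F_{\sigma^0}$ vanishes at those $N+4$ points. Write $F_{\sigma_n}=\phi*(F\circ g_n)$. By Lemma \ref{VD},
\begin{equation}\label{long}
F\circ g_n-F\circ g^0\ \text{ displays a word of length }N+4 .
\end{equation}

Along a subsequence $g_n\to g$ pointwise, and $\phi*(F\circ g)=\phi*(F\circ g^0)$. Both compositions have bounded variation and the Fourier transform of $\phi$ has no zeros, so $F\circ g=F\circ g^0$ almost everywhere. For $0\le i\le N$, pick $z_i$ in the interval $\{g^0=\tau_i\}$ with $F(g(z_i))=e_i$. Since $F$ is $1$-Lipschitz, $g(z_i)-g(z_{i-1})\ge\ell_i$. These increments sum to at most $\tau_N$, so $g(z_i)=\tau_i$.

Hence, for large $n$, the values of $g_n$ on $\{g^0=\tau_i\}$ lie in $[\tau_{i-1}-\eps,\tau_{i+1}+\eps]\cap[0,\tau_N]$, where $\tau_{-1}=0$ and $\tau_{N+1}=\tau_N$. On this set $F-e_i$ does not change sign. Its values on $\{g^0=\alpha\}$ lie in $[\tau_{j-1}-\eps,\tau_j+\eps]$, where $F-F(\alpha)$ changes sign once. So $\R$ splits into at most $N+3$ intervals on which $F\circ g_n-F\circ g^0$ does not change sign. This contradicts \eqref{long}. The other implication is part (i).
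\end{proof}

\subsection{Proofs for Section \ref{S3}}

\begin{proof}[Proof of Corollary \ref{exact}]
Join $\sigma_0\ne\sigma_*$ to $\sigma_1=\sigma_*$ by the path $\sigma_t=\sigma_{h_t}$ of Theorem \ref{signed}(i). For $s<t<u$ we have, pointwise,
\[
|F_{\sigma_s}-F_{\sigma_u}|=|F_{\sigma_s}-F_{\sigma_t}|+|F_{\sigma_t}-F_{\sigma_u}| .
\]
Integration gives (i). With $s=0$ and $u=1$, the identity shows that the misfit at $\sigma_t$ is smaller than at $\sigma_0$ whenever $\sigma_t\ne\sigma_0$. Such signals occur arbitrarily near $\sigma_0$, which gives (ii).

For a probability measure $\nu$, the same identity holds for the functions $F^\dagger_{\sigma_t}$, by Theorem \ref{positive}(i). The path is $D_S$-continuous, because $D_S(\sigma_t,\sigma_s)\le\|h_t-h_s\|_{L^2(\nu)}$ and, by \eqref{geo}, $h_t$ lies between $h_0$ and $h_1$ almost everywhere. This gives (iii).
\end{proof}

\begin{proof}[Proof of Theorem \ref{uniform}]
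Suppose that the misfits at $\theta$ and $\eta$ are $e_0>e_1$. Put $\delta=(e_0-e_1)/2$ and $R=G_\eta-G_\theta$. The set $A=\{x\in\R:|R(x)|\ge\delta\}$ is compact and nonempty. Lemma \ref{steer} gives points $\theta'$ arbitrarily near $\theta$ with $PR>0$ on $A$ and $\|P\|_\infty\le\delta/2$.

On $A$ we have $\lambda\le P/R\le1$ for some $\lambda>0$. Hence $|G_{\theta'}-Y|\le(1-\lambda)e_0+\lambda e_1$ on $X\cap A$. On $X\setminus A$ we have $|G_{\theta'}-Y|\le e_1+\frac32\delta$. Both bounds are less than $e_0$, so $\theta$ is not a local minimizer.
\end{proof}

We turn to Theorem \ref{gauss}. Put $\mathcal L(\theta)=\dW(\sigma_\theta,\rho)^2=\int(T_\theta(x)-x)^2\,d\sigma_\theta(x)$ and
\[
u_\theta(s)=m_\theta(s)-s=\int(T_\theta(x)-x)\gamma(x-s)\,dx .
\]
The function $m_\theta$ is nondecreasing because $T_\theta$ is. Also $u_\theta(s)$ and $u'_\theta(s)$ are jointly continuous in $(\theta,s)$. Indeed, $T_\theta\sqrt{G'_\theta}$ has constant $L^2$ norm and converges almost everywhere when $\theta$ converges, so it is continuous in $L^2(\R)$. The functions $\gamma(\cdot-s)/\sqrt{G'_\theta}$ and $\gamma'(\cdot-s)/\sqrt{G'_\theta}$ are continuous in $L^2(\R)$ by dominated convergence.

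Call $\theta\in\Theta$ \emph{stable for $\rho$} if
\[
u_\theta(\theta_i)=0\ \text{ for all }i,\qquad u'_\theta(\theta_i)\le0\ \text{ whenever }\theta_i=\theta_{i+1}.
\]

\begin{proposition}\label{stable}
There is $C_0$, depending only on the weights, such that
\[
\dW(\sigma_\theta,\sigma_\eta)\le C_0\,\dW(\rho,\sigma_\eta)
\]
for every $\rho$, every $\theta$ that is stable for $\rho$, and every $\eta\in\Theta$.
\end{proposition}

\begin{proof}
Otherwise there are $\rho_n$, $\theta^n$, $\eta^n$, with $\theta^n$ stable for $\rho_n$, such that
\[
\delta_n:=\dW(\sigma_{\theta^n},\sigma_{\eta^n})>0,\qquad \dW(\rho_n,\sigma_{\eta^n})/\delta_n\to0 .
\]
We pass to subsequences freely, and $C$ denotes constants independent of $n$. We may assume that the sign of each $d_i^n=\eta_i^n-\theta_i^n$ is independent of $n$, and that $\delta_n$ and all gaps $\theta^n_{i+1}-\theta^n_i$ converge in $[0,\infty]$. The infinite gaps divide the indices into \emph{groups}. For a group $B$, put $z_B^n=\theta^n_{\min B}$. Define
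\[
g_n=\frac{G_{\eta^n}^{-1}\circ G_{\theta^n}-\mathrm{id}}{\delta_n},\qquad f_n=\frac{F_{\rho_n}^\dagger\circ G_{\theta^n}-\mathrm{id}}{\delta_n}.
\]
In $L^2(\sigma_{\theta^n})$ we have $\|g_n\|=1$ and $\|f_n-g_n\|\to0$. Once a group $B$ has been chosen, we translate everything so that $z_B^n=0$. Then $G'_{\theta^n}\ge(\min_i w_i)\gamma$, so we may assume that $f_n$ and $g_n$ converge weakly in $L^2(\gamma)$ to a common limit $f$.

\smallskip
\emph{Claim.} The group $B$ can be chosen so that $f\ne0$ and the following holds. There are a word $\omega=(\omega_0,\dots,\omega_m)$ displayed by $(d^n_i)_{i\in B}$ and points $-\infty=x_0<x_1<\dots<x_{m+1}=\infty$ with $\omega_jf\ge0$ almost everywhere on $(x_j,x_{j+1})$.

\smallskip
It suffices to show that $f\neq0$ has a representative that displays only words displayed by $(d_i^n)_{i\in B}$. We can then take for $\omega$ the longest word it displays.

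\emph{Case 1: $\delta_n\to\infty$.} For every $\xi\in\Theta$ we have $\dW(\sigma_\xi,\mu_\xi)\le1$. Therefore
\begin{equation}\label{coarse}
\Big\|G_{\eta^n}^{-1}-G_{\theta^n}^{-1}-\sum_id^n_i\one_{(c_{i-1},c_i]}\Big\|_{L^2(0,1)}\le2 .
\end{equation}
So we may assume $d^n/\delta_n\to\bar d\ne0$. Choose a group $B$ on which $\bar d$ is not identically zero. After translation, $G_{\theta^n}$ converges pointwise to an increasing bijection $G:\R\to(c_{\min B-1},c_{\max B})$. By \eqref{coarse},
\[
f=\sum_{i\in B}\bar d_i\,\one_{(c_{i-1},c_i]}\circ G .
\]
This function takes the values $\bar d_i$, $i\in B$, in order, so the claim holds.

\emph{Case 2: $\delta_n$ is bounded.} By \eqref{coarse}, $d^n$ is bounded. For each group put
\[
E_{n,B}=\sum_{i\in B}w_i\big(\one_{[\theta_i^n,\infty)}-\one_{[\eta_i^n,\infty)}\big),\qquad\text{so that}\qquad G_{\theta^n}-G_{\eta^n}=\sum_B\gamma*E_{n,B}.
\]
The function $E_{n,B}$ is supported within a bounded distance of $z_B^n$. For positive weights $\sgn\kappa_i=-\sgn d_i$, so by Lemma \ref{words} every word displayed by $E_{n,B}$ is displayed by $(d_i^n)_{i\in B}$. In particular $E_{n,B}$ has fewer than $k$ sign changes. Let
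\[
a_n=\max_B\ \max_{0\le j<k}\Big|\int(s-z_B^n)^jE_{n,B}(s)\,ds\Big| .
\]
Lemma \ref{moments} gives, for every group, all real $x$, and $|y|\le1$,
\begin{equation}\label{envelope}
|\gamma*E_{n,B}(x+\mathrm iy)|\le Ca_n\,e^{C|x-z_B^n|}\gamma(x-z_B^n).
\end{equation}
Peyre's inequality $\dW(\sigma,\tau)\le2\|\sigma-\tau\|_{\dot H^{-1}(\sigma)}$ \cite{Peyre} gives, on the line,
\[
\delta_n^2\le4\int\frac{(G_{\theta^n}-G_{\eta^n})^2}{G'_{\theta^n}}\,dx .
\]
Since $G'_{\theta^n}\ge(\min_iw_i)\gamma(\cdot-z^n_B)$ for every group, \eqref{envelope} yields $\delta_n\le Ca_n$. In particular $a_n>0$.

Choose $B$ attaining the maximum in $a_n$ for all $n$, and translate. By \eqref{envelope} and Montel's theorem, we may assume that $\gamma*E_{n,B}/a_n$ converges locally uniformly to an analytic function $R$. The other groups recede to infinity, so $(G_{\theta^n}-G_{\eta^n})/a_n\to R$ locally uniformly as well. Convolution with $\gamma$ acts on the moments of order less than $k$ by an invertible triangular matrix, and these moments pass to the limit by \eqref{envelope}. Hence $R\ne0$. Any word displayed by $R$ is displayed by $\gamma*E_{n,B}$ for large $n$, hence by $E_{n,B}$, and hence by $(d_i^n)_{i\in B}$.

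Finally, $G_{\eta^n}$ is increasing and $1$-Lipschitz, and
\[
G_{\eta^n}(x+\delta_ng_n(x))-G_{\eta^n}(x)=G_{\theta^n}(x)-G_{\eta^n}(x).
\]
So $g_n$ has the sign of $G_{\theta^n}-G_{\eta^n}$, and $|g_n|\ge|G_{\theta^n}-G_{\eta^n}|/(Ca_n)$. In the limit, $f\ge R/C$ almost everywhere on $\{R>0\}$, and $f\le R/C$ almost everywhere on $\{R<0\}$. The zeros of $R$ are isolated, so $\sgn f=\sgn R$ almost everywhere. This proves the claim.

\smallskip
\emph{A test function.} Choose $i_0<\dots<i_m$ in $B$ with $\sgn d^n_{i_j}=\omega_j$. Fix $n$ and put $s_j=\theta^n_{i_j}$. If the $s_j$ are distinct, let $\psi_n(x)$ be $\omega_0$ times the determinant with rows
\[
(e^{s_jx})_j,\ (e^{s_jx_1})_j,\ \dots,\ (e^{s_jx_m})_j .
\]
All ordered minors of the kernel $e^{sx}$ are positive. So $\psi_n$ has sign $\omega_j$ on $(x_j,x_{j+1})$, and the coefficient of $e^{s_jx}$ in $\psi_n$ has sign $\omega_j$.

If $s_j=s_{j+1}$, then $d^n_{i_j}\le d^n_{i_{j+1}}$, so $(\omega_j,\omega_{j+1})=(-1,+1)$. In particular no three of the $s_j$ coincide. In each such pair replace $s_{j+1}$ by $s_j+\tau$, and form the determinant as before. Express it using $(e^{(s_j+\tau)x}-e^{s_jx})/\tau$ in place of $e^{(s_j+\tau)x}$; the coefficient of this function is positive. Normalize the coefficient vector and let $\tau\downarrow0$ along a subsequence.

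In all cases we obtain $\psi_n\neq0$ with $\omega_j\psi_n\ge0$ on $(x_j,x_{j+1})$. It is a linear combination of the $e^{s_jx}$, plus a nonnegative combination of the functions $xe^{s_jx}$ with $s_j=s_{j+1}$. Now
\[
\int e^{sx}f_n(x)\gamma(x)\,dx=e^{s^2/2}\,u_{\theta^n}(s)/\delta_n,
\]
where $u_{\theta^n}$ is formed with $\rho_n$. By stability, this function of $s$ vanishes at each $s_j$ and has nonpositive derivative at each repeated one. Therefore
\begin{equation}\label{test}
\int\psi_nf_n\gamma\,dx\le0 .
\end{equation}

The function $\psi_n$ solves $\prod_j(\frac d{dx}-\theta^n_{i_j})\psi_n=0$, an equation whose coefficients converge as $n\to\infty$. Multiply $\psi_n$ by a positive constant so that its initial data at $0$ form a unit vector. Then $|\psi_n(x)|\le Ce^{C|x|}$, and a subsequence converges pointwise and in $L^2(\gamma)$ to a nonzero analytic function $\psi$. We have $\psi f\ge0$ and $f\neq0$, so $\int\psi f\gamma\,dx>0$. This contradicts the limit of \eqref{test}.
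\end{proof}

\begin{proof}[Proof of Theorem \ref{gauss}]
By Proposition \ref{stable} and the triangle inequality, every stable point has misfit at most $(C_0+1)\,\mathrm{OPT}$.

Couple $\sigma_{\theta'}$ with $\rho$ as follows: choose $i$ with probability $w_i$, draw $x$ from $\gamma(\cdot-\theta_i)$, and pair $x+\theta_i'-\theta_i$ with $T_\theta(x)$. Expanding the square gives
\begin{equation}\label{major}
\mathcal L(\theta')\le\mathcal L(\theta)-2\sum_iw_iu_\theta(\theta_i)(\theta_i'-\theta_i)+\sum_iw_i(\theta_i'-\theta_i)^2 .
\end{equation}
Exchanging $\theta$ and $\theta'$ and using the continuity of $u$, we see that $\mathcal L$ is $C^1$, with $\partial_i\mathcal L(\theta)=-2w_iu_\theta(\theta_i)$.

(i) We show that a local minimizer $\theta$ is stable. The point $(m_\theta(\theta_i))_i$ lies in the convex set $\Theta$, and the derivative of $\mathcal L$ toward it is $-2\sum_iw_iu_\theta(\theta_i)^2$. So all $u_\theta(\theta_i)$ vanish.

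Suppose that $u'_\theta(z)>0$ at a repeated coordinate $z$. Let $a<b$ be the first and last indices with $\theta_a=\theta_b=z$. Move these two coordinates to $z-t/w_a$ and $z+t/w_b$, and call the result $\theta(t)$. For small $t>0$ it lies in $\Theta$, and
\[
\frac d{dt}\mathcal L(\theta(t))=-2\big[u_{\theta(t)}(z+t/w_b)-u_{\theta(t)}(z-t/w_a)\big]<0 .
\]
This contradicts local minimality.

(ii) Since $m_\theta$ is nondecreasing, $\theta^{n+1}$ lies in $\Theta$ and its gaps are at least $1/n$. By \eqref{major},
\[
\mathcal L(\theta^{n+1})\le\mathcal L(\theta^n)-\sum_iw_iu_{\theta^n}(\theta^n_i)^2+k^2/n^2 .
\]
Hence $\mathcal L(\theta^n)$ converges, the iterates are bounded, and $\sum_n|\theta^{n+1}-\theta^n|^2<\infty$. Also every limit point $\theta$ has $u_\theta(\theta_i)=0$ for all $i$. It suffices to find one limit point that is stable.

Let $r_N=\sum_{n\ge N^2}|\theta^{n+1}-\theta^n|^2$, which tends to zero. Divide the steps $N^2\le n<2N^2$ into $N$ blocks of $N$ consecutive steps. On one block, the squared step lengths sum to at most $r_N/N$. By the Cauchy--Schwarz inequality, the iterates travel at most $\sqrt{r_N}$ during this block. Along a subsequence of $N$, all iterates of the chosen block therefore converge to a single point $\theta$.

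Suppose that $\theta_i=\theta_{i+1}$ and $u'_\theta(\theta_i)=2\lambda>0$. For large $N$ in the subsequence, the mean value theorem shows that each step of the block multiplies the $i$th gap by at least $1+\lambda$. At the end of the block this gap is at least $(1+\lambda)^N/(2N^2)$, contradicting boundedness. So $\theta$ is stable.

If $\rho=\sigma_\eta$, then $\mathcal L(\theta^n)\to0$. Since $\xi\mapsto\sigma_\xi$ is injective on $\Theta$, every limit point equals $\eta$.
\end{proof}

\section{Appendix}

\subsection{Total positivity}
The next two lemmas are standard \cite{Karlin}. We prove them in the forms used above.

\begin{lemma}\label{VD}
Let $\phi$ be a strict PF function, and let $D$ be a bounded Borel function that is not zero almost everywhere. Every word weakly displayed by $\phi*D$ is displayed by $D$.
\end{lemma}

\begin{proof}
Suppose that $D$ does not display $\omega$. Then $\R$ splits into finitely many intervals on which $D$ does not change sign. Discard those on which $D=0$ almost everywhere, and merge neighbors of equal sign. This gives $D=\sum_{j=1}^r\beta_jD_j$ almost everywhere, where the $D_j\ge0$ are nonzero and carried by disjoint ordered intervals, and $\beta$ is a word displayed by $D$. Since $\omega$ is not a subsequence of $\beta$, it contains $-\beta$ as a subsequence.

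If $R=\phi*D$ weakly displayed $\omega$, there would thus be $x_1<\dots<x_r$ with $\beta_lR(x_l)\le0$. By multilinearity, all minors of $A=[\phi*D_j(x_l)]_{l,j}$ are positive. So $\beta_j(A^{-1})_{jl}\beta_l>0$ by Cramer's rule. Since $A\beta=(R(x_l))_l$, we obtain the contradiction
\[
1=\sum_l\big(\beta_1(A^{-1})_{1l}\beta_l\big)\,\beta_lR(x_l)\le0 .\qedhere
\]
\end{proof}

\begin{lemma}\label{smooth}
The convolution of a PF function $\phi$ with a Gaussian density $g$ is a strict PF function.
\end{lemma}

\begin{proof}
The convolution is continuous. By the Cauchy--Binet formula,
\[
\det[\phi*g(x_l-s_j)]=\int_{y_1<\dots<y_k}\det[\phi(x_l-y_i)]\,\det[g(y_i-s_j)]\,dy .
\]
The second factor is positive and the first is nonnegative. The first is not zero almost everywhere, because distinct translates of a nonzero integrable function are linearly independent, as their Fourier transforms show.
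\end{proof}

\subsection{Functions with few sign changes}
The last lemma uses polynomial interpolation, in the spirit of the moment comparisons of \cite{WY}.

\begin{lemma}\label{moments}
Let $E$ be a step function supported in $[-\Lambda,\Lambda]$ with fewer than $k$ sign changes, and let $a=\max_{0\le j<k}|\int s^jE(s)\,ds|$. For every complex-valued $g\in C^{k-1}[-\Lambda,\Lambda]$,
\[
\Big|\int gE\,ds\Big|\le C(k,\Lambda)\,a\,\|g\|_{C^{k-1}[-\Lambda,\Lambda]} .
\]
\end{lemma}

\begin{proof}
Choose $y_1<\dots<y_r$ in $[-\Lambda,\Lambda]$, with $r<k$, such that $\Pi E$ has one sign, where $\Pi(s)=\prod_l(s-y_l)$. Newton's interpolation formula gives $g=g_0+g_1\Pi$, where $g_0$ is a polynomial of degree less than $r$. The coefficients of $g_0$ and the supremum of $|g_1|$ are at most $C\|g\|_{C^{k-1}}$. The term $\int g_0E$ thus satisfies the required bound. So does the other term, because $\int|\Pi E|=|\int\Pi E|\le Ca$.
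\end{proof}

\end{document}
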